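\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\rh}{\hat{\rho}}
\newcommand{\sg}{\hat{\sigma}}

\title{\LARGE \bf The price of positivity in quantum smoothing: \\ Sharp mean square bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ohki's least mean square smoothers are never worse than the quantum filter, but they do not give density operators. We determine the cost of requiring density operators, for finite dimensional systems and for smoothers that obey Bayes' rule on the observables commuting with the filtered state. For every $\varepsilon>0$ there are homodyne models, including stationary ones, in which every such smoother estimates a fixed observable with at least $4/3-\varepsilon$ times the mean square error of the filter. The constant $4/3$ is sharp. For every mixed filtered state and each of Ohki's two pre--inner products, we find the exact worst case factor and a smoother that attains it.
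\end{abstract}

\section{INTRODUCTION}

A filter estimates a quantity at time $\tau$ from the record up to $\tau$, and a smoother also uses the later record. The classical smoother has two basic properties. It is given by a probability distribution, and for no quantity is its mean square error larger than that of the filter. Quantum filtering is well understood \cite{belavkin,bvj}, but a past observable need not commute with the later record, and the two properties have led to different quantum smoothing theories.

Ohki \cite{ohki} keeps the second property. He projects a past observable onto the algebra of the record with respect to two pre--inner products, and obtains a complex and a real smoother. Each is optimal for its own error, so further data never do harm \cite[Prop.~5, Cor.~6]{ohki}. The estimates are the complex and the real weak value \cite{tsang}; see also \cite{hall,gjm}. As Ohki points out, they are not positive.

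Other theories keep the first property. The Guevara--Wiseman smoother \cite{gw} is a density operator, and it is the best estimate of a state conditioned on an additional hidden record \cite{lgw}. The Petz--Fuchs smoother \cite{lsal} needs no hidden record. The closest result to ours is due to Laverick \cite{laverick}. Starting from the criteria of \cite{lcw}, he describes a family of smoothers given by entrywise products and proves that the Petz--Fuchs state majorizes all of its members. Kam and Wong \cite{kw} study when positivity survives on a path from the Petz--Fuchs state to the real weak value. To our knowledge, the mean square errors of these positive smoothers in Ohki's sense have not been compared with that of the filter in the worst case.

Here we ask whether Ohki's theory can be made positive if we give up optimality and demand only that smoothing do no harm. Returning the filtered state would meet this demand, so the smoother must be required to use the later record. An observable that commutes with the filtered state can be measured without disturbing that state, and its posterior is given by the ordinary Bayes rule. We call a smoother {\it Bayesian} if it reproduces these posteriors. Apart from this, it may be any function of the record.

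We make three contributions, all for finite dimensional systems. First, let the filtered state be mixed, and let $r$ be the ratio of its smallest to its largest eigenvalue. The least worst case factor by which a positive Bayesian smoother multiplies the error of the filter is
\begin{align*}
\frac{4}{(1+a)(3-a)},
\end{align*}
where $a=2\sqrt r/(1+r)$ for the symmetric pre--inner product and $a=r$ for the other one. The Petz--Fuchs smoother attains the first value, and a different smoother attains the second. Second, we relax Bayes' rule. If the smoother keeps only a fraction $\gamma>0$ of the Bayesian reduction of error, the sharp factor over all states is $4/(3+\sqrt{1-\gamma})$, and it is approached in stationary four--level models with unobserved channels. Third, we drop Bayes' rule. We give nondemolition measurements with nearly maximally mixed priors in which every positive smoother that does no harm assigns almost no probability to the outcome actually obtained.

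Section II recalls the two errors. Section III defines positive estimators and proves upper bounds. Section IV connects them with monitored open systems, and Section V contains the lower bounds.

\subsection*{Notation}
Operators carry a hat, $\hat X^{\ast}$ is the adjoint, and $[\hat X,\hat Y]_{\pm}:=\hat X\hat Y\pm\hat Y\hat X$. Scalars are identified with multiples of the identity. The system space is $\mathcal H_S=\mathbb C^d$ with $d\geq2$. A state is a density operator on $\mathcal H_S$. It is {\it mixed} if its rank is at least two and {\it faithful} if its rank is $d$. For a state $\rh$ with extreme eigenvalues $p_{\min}$ and $p_{\max}$ we put
\begin{align*}
r:=\frac{p_{\min}}{p_{\max}},\qquad g:=\frac{2\sqrt r}{1+r}.
\end{align*}
For $0<\lambda\leq1$ and $0\leq a\leq1$ we put
\begin{align*}
F_\lambda(a):=1+\frac{\lambda(1-a)^2}{(1+a)\,(4-\lambda(1+a))}.
\end{align*}
This function decreases in $a$, and
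\begin{align*}
F_\lambda(0)=\frac{4}{4-\lambda},\qquad F_1(a)=\frac{4}{(1+a)(3-a)}.
\end{align*}

\section{BASIC DEFINITIONS OF QUANTUM ESTIMATION}

We use the Schr\"odinger picture form of Ohki's theory, due to Tsang \cite{tsang}. Fix a state $\rh$. The two pre--inner products are
\begin{align*}
\langle\hat X,\hat Y\rangle:=\Tr[\rh\hat X^{\ast}\hat Y],\quad
\langle\langle\hat X,\hat Y\rangle\rangle:=\tfrac12\Tr\big[\rh[\hat X^{\ast},\hat Y]_+\big].
\end{align*}
In an eigenbasis of $\rh$ with eigenvalues $p_i$, their seminorms are given by
\begin{align}
\|\hat X\|_{\rho}^2&=\sum_{i,j}p_j|X_{ij}|^2,\nonumber\\
\|\hat X\|_{\rho,+}^2&=\sum_{i,j}\frac{p_i+p_j}{2}|X_{ij}|^2 .
\label{eq_norms}
\end{align}

A {\it measurement} is a probability space $(\Omega,\mu)$ with a measurable operator valued function $\hat E\geq0$ such that $\int\hat E\,d\mu=1$. Its outcome has the law $d\mathrm P=\Tr[\hat E\rh]\,d\mu$. We write $\mathbb E$ for the expectation under $\mathrm P$, $(z,z'):=\mathbb E[\bar zz']$ and $\|z\|^2:=(z,z)$. The two errors of an estimate $z\in L^2(\mathrm P)$ of an operator $\hat X$ are
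\begin{align*}
\err(\hat X,z)&:=\int\Tr\big[\hat E(\hat X-z)\rh(\hat X-z)^{\ast}\big]d\mu,\\
\err^+(\hat X,z)&:=\tfrac12\big(\err(\hat X,z)+\err(\hat X^{\ast},\bar z)\big).
\end{align*}
They coincide when $\hat X=\hat X^{\ast}$ and $z$ is real. The errors of the constant estimate $\Tr[\rh\hat X]$ are denoted by $\var(\hat X)$ and $\var^+(\hat X)$. Adding the same scalar to $\hat X$ and $z$ changes no error, so we may assume that $\hat X$ is {\it centered}, i.e., $\Tr[\rh\hat X]=0$.

Define
\begin{align*}
\Q(\hat X):=\frac{\langle\hat E,\hat X\rangle}{\Tr[\hat E\rh]},\qquad
\Q^+(\hat X):=\frac{\langle\langle\hat E,\hat X\rangle\rangle}{\Tr[\hat E\rh]}.
\end{align*}
Expanding the product gives
\begin{align}
\err(\hat X,z)=\|\hat X\|_\rho^2-2\re(z,\Q(\hat X))+\|z\|^2 ,
\label{eq_error}
\end{align}
and the same formula holds with $\err^+$, $\|\cdot\|_{\rho,+}$ and $\Q^+$. Thus $\Q$ and $\Q^+$ are the two least mean square estimates. Their difference is the skew part $\Q^-$ of \cite{ohki}. Both maps are contractions:
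\begin{align}
\|\Q(\hat X)\|\leq\|\hat X\|_\rho,\qquad\|\Q^+(\hat X)\|\leq\|\hat X\|_{\rho,+}.
\label{eq_contraction}
\end{align}
The first bound follows from $|\Tr[\hat E\hat X\rh]|^2\leq\Tr[\hat E\rh]\,\Tr[\hat E\hat X\rh\hat X^{\ast}]$, and the second from $2\Q^+(\hat X)=\Q(\hat X)+\overline{\Q(\hat X^{\ast})}$.

\section{POSITIVE ESTIMATION}

\subsection{Definitions}

\begin{defn}
An {\it estimator} is a square integrable operator valued function $\sg$ on $(\Omega,\mathrm P)$ with $\Tr[\sg]=1$. It estimates $\hat X$ by $\sigma(\hat X):=\Tr[\sg\hat X]$.
\begin{enumerate}
\item It is {\it real} if $\sg=\sg^{\ast}$, and {\it positive} if $\sg\geq0$.
\item It is {\it $\lambda$--Bayesian}, where $0<\lambda\leq1$, if
\begin{align}
\|\sigma(\hat Z)-\Q(\hat Z)\|\leq(1-\lambda)\|\Q(\hat Z)-\Tr[\rh\hat Z]\|
\label{eq_bayes}
\end{align}
for every self-adjoint $\hat Z$ commuting with $\rh$. It is {\it Bayesian} if this holds with $\lambda=1$.
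\item Its {\it error ratio} $R(\sg)$ is the least $C\geq0$ such that
\begin{align*}
\err(\hat X,\sigma(\hat X))\leq C\,\var(\hat X)
\end{align*}
for all operators $\hat X$, and is $\infty$ if there is no such $C$. The {\it symmetric error ratio} $R^+(\sg)$ is defined with $\err^+$ and $\var^+$.
\end{enumerate}
\end{defn}

If $\hat Z$ is a projection commuting with $\rh$, then $\Q(\hat Z)=\Tr[\hat E\hat Z\rh\hat Z]/\Tr[\hat E\rh]$ is the posterior probability that an earlier measurement of $\hat Z$ gave $1$. By \eqref{eq_error}, condition \eqref{eq_bayes} says that $\sg$ achieves at least the fraction $\gamma=2\lambda-\lambda^2$ of the largest possible reduction of error for $\hat Z$. In terms of $\gamma$, we have $F_\lambda(0)=4/(3+\sqrt{1-\gamma})$.

Ohki's estimates correspond to $\rh\hat E/\Tr[\hat E\rh]$ and to its self-adjoint part. Both are Bayesian. The former has $R\leq1$, and the latter is real and has $R^+\leq1$.

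\begin{defn}
\label{def_three}
The following positive estimators all have the form $\Gamma(\hat E)/\Tr[\hat E\rh]$.
\begin{enumerate}
\item The {\it Petz--Fuchs estimator} $\sg^{\rm PF}$ has $\Gamma(\hat X)=\sqrt{\rh}\,\hat X\sqrt{\rh}$.
\item The {\it layer estimator} $\sg^{\rm L}$ has $\Gamma(\hat X)=\int_0^\infty\hat\Pi_u\hat X\hat\Pi_u\,du$, where $\hat\Pi_u$ is the spectral projection of $\rh$ for $(u,\infty)$.
\item A {\it Guevara--Wiseman estimator} $\sg^{\rm GW}$ has $\Gamma(\hat X)=\int\Tr[\rh_u\hat X]\,\rh_u\,m(du)$, where $\rh=\int\rh_u\,m(du)$ is a decomposition into states.
\end{enumerate}
For each of them we put $\sg_\lambda:=\lambda\sg+(1-\lambda)\rh$.
\end{defn}

In each case $\Gamma(1)=\rh$ and $\Tr[\Gamma(\hat Y)\hat X]=\Tr[\hat Y\Gamma(\hat X)]$, so the estimator has unit trace. The first two maps multiply $X_{ij}$ by $\sqrt{p_ip_j}$ and by $\min(p_i,p_j)$, respectively. The second kernel is familiar from the theory of matrix means \cite{hk}. It gives a member of the family in \cite{laverick}, although we know of no earlier use of this member.

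The first two maps send $\hat Z$ to $\hat Z\rh$ when $\hat Z$ commutes with $\rh$. Hence $\sg^{\rm PF}_\lambda$ and $\sg^{\rm L}_\lambda$ are $\lambda$--Bayesian. In 3), the label $u$ stands for the hidden record of \cite{gw}. That estimator need not be Bayesian \cite{lwcw}.

\subsection{Basic properties}

\begin{prop}
\label{prop_upper}
For every state, every measurement and every $0<\lambda\leq1$,
\begin{align*}
R^+(\sg^{\rm PF}_\lambda)\leq F_\lambda(g),\qquad R(\sg^{\rm L}_\lambda)\leq F_\lambda(r).
\end{align*}
Moreover, $R^+(\sg^{\rm L}_\lambda)$, $R(\sg^{\rm GW}_\lambda)$ and $R^+(\sg^{\rm GW}_\lambda)$ are at most $4/(4-\lambda)$.
\end{prop}

\begin{proof}
Suppose that
\begin{align}
a\|\hat X\|_\rho^2\leq\Tr[\hat X^{\ast}\Gamma(\hat X)]\leq\|\hat X\|_\rho^2,\quad\forall\hat X.
\label{eq_form}
\end{align}
On the space of operators modulo null vectors of $\|\cdot\|_\rho$, there is then a self-adjoint map $T$ with $a\leq T\leq1$ and $\langle\hat Y,T\hat X\rangle=\Tr[\hat Y^{\ast}\Gamma(\hat X)]$. Taking $\hat Y=\hat E$ shows that $z:=\sigma_\lambda(\hat X)=\Q(\lambda T\hat X)$ for centered $\hat X$. Put
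\begin{align}
c:=\lambda(1+a)/2,\qquad\delta:=\lambda(1-a)/2,
\label{eq_c_delta}
\end{align}
and $z':=\Q((c-\lambda T)\hat X)$. Then $c\,\Q(\hat X)=z+z'$, and $\|z'\|\leq\delta\|\hat X\|_\rho$ by \eqref{eq_contraction}. From \eqref{eq_error}, by completing the square,
\begin{align*}
\err(\hat X,z)-\|\hat X\|_\rho^2&=-\frac{2-c}{c}\|z\|^2-\frac2c\re(z,z')\\
&\leq\frac{\|z'\|^2}{c(2-c)}\leq\frac{\delta^2}{c(2-c)}\|\hat X\|_\rho^2 .
\end{align*}
The last coefficient is $F_\lambda(a)-1$, so $R(\sg_\lambda)\leq F_\lambda(a)$. The same argument bounds $R^+$ when \eqref{eq_form} holds for $\|\cdot\|_{\rho,+}$.

For the first two estimators, the required forms of \eqref{eq_form} follow from \eqref{eq_norms} and
\begin{gather*}
g\,\frac{p_i+p_j}{2}\leq\sqrt{p_ip_j}\leq\frac{p_i+p_j}{2},\\
rp_j\leq\min(p_i,p_j)\leq\min\Big(p_j,\frac{p_i+p_j}{2}\Big).
\end{gather*}
For the third, $\Tr[\hat X^{\ast}\Gamma(\hat X)]=\int|\Tr[\rh_u\hat X]|^2m(du)$. The integrand is bounded by both $\Tr[\rh_u\hat X^{\ast}\hat X]$ and $\Tr[\rh_u\hat X\hat X^{\ast}]$, so \eqref{eq_form} holds with $a=0$ for both seminorms.
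\end{proof}

For $\lambda=1$ and $a=0$, the Hilbert space estimate in this proof is a form of the known bound $\|1-P_1P_2\|^2\leq4/3$ for orthogonal projections, which can be read off the normal form in \cite{halmos}. Section V shows that positivity and Bayes' rule force this worst case.

\section{MODEL AND QUANTUM FILTERING}

\subsection{Model}

The system starts in a state $\rh_S$ and is coupled to finitely many vacuum fields through the Hudson--Parthasarathy equation \cite{hp}
\begin{align*}
d\hat U_t=\Big(\hat Kdt+\sum_{k\geq0}\big(\hat L_kd\hat A_{k,t}^{\ast}-\hat L_k^{\ast}d\hat A_{k,t}\big)\Big)\hat U_t,
\end{align*}
where $\hat U_0=1$, $\hat K=-\mathrm i\hat H-\frac12\sum_k\hat L_k^{\ast}\hat L_k$ and $\hat H=\hat H^{\ast}$. The coefficients are constant. Homodyne detection of channel $0$ gives the record $\hat Y_t=\hat U_t^{\ast}(\hat A_{0,t}+\hat A_{0,t}^{\ast})\hat U_t$. We write $\hat L:=\hat L_0$ and $\hat X_\tau:=\hat U_\tau^{\ast}\hat X\hat U_\tau$, and $\mathbb P$ is the quantum expectation in the initial state. The model of \cite{ohki} has no unobserved channels $k\geq1$. Our lower bounds use them only in Theorem \ref{thm_stationary}.

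\subsection{Quantum filter and smoothing errors}

Let $y$ be a Brownian motion with law $\mu$, and let $\Phi_{\tau,t}$ be the solution map from time $\tau$ to time $t$ of the linear filtering equation
\begin{align}
d\hat\varsigma=\Big(\hat K\hat\varsigma+\hat\varsigma\hat K^{\ast}+\sum_k\hat L_k\hat\varsigma\hat L_k^{\ast}\Big)dt
+(\hat L\hat\varsigma+\hat\varsigma\hat L^{\ast})dy .
\label{eq_zakai}
\end{align}
For a bounded function $z$ of the record up to $t\geq\tau$, we have the standard formula (cf.\ \cite{bvj,tsang,gjm})
\begin{align}
\mathbb P[z(\hat Y)\hat X_\tau]=\int z(y)\,\Tr\big[\Phi_{\tau,t}\big(\hat X\,\Phi_{0,\tau}(\rh_S)\big)\big]d\mu .
\label{eq_rep}
\end{align}
To see it, represent the $\hat A_k+\hat A_k^{\ast}$ by independent Brownian motions $w_k$. On vectors that are in the vacuum after $\tau$, the operator $\hat U_t\hat U_\tau^{\ast}$ acts as the solution $\hat V_{\tau,t}$ of $d\hat V=(\hat Kdt+\sum_k\hat L_kdw_k)\hat V$ with $\hat V_{\tau,\tau}=1$. The left side of \eqref{eq_rep} is therefore the Wiener mean of $z(w_0)\Tr[\hat V_{\tau,t}\hat X\hat V_{0,\tau}\rh_S\hat V_{0,\tau}^{\ast}\hat V_{\tau,t}^{\ast}]$. Averaging over $w_k$, $k\geq1$, gives the right side.

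The filtered state $\rh_\tau$ is $\Phi_{0,\tau}(\rh_S)$ divided by its trace. Define $\hat E$ by $\Tr[\hat E\hat\varsigma]=\Tr[\Phi_{\tau,t}(\hat\varsigma)]$. It depends only on the increments of $y$ on $[\tau,t]$, and it is a measurement. By \eqref{eq_rep}, conditioning on the record up to $\tau$ gives the setting of Section II with $\rh=\rh_\tau$. The errors of \cite{ohki}, namely $\mathbb P[(\hat X_\tau-z)^{\ast}(\hat X_\tau-z)]$ and its symmetric version, are the averages of $\err$ and $\err^+$ over the past record. Likewise, $\var$ and $\var^+$ average to the errors of the filter at time $\tau$.

A {\it smoother} is an operator valued function of the record up to $t$ that is an estimator for almost every past record. It is real, positive or $\lambda$--Bayesian if these estimators are. After averaging, Proposition \ref{prop_upper} shows that in every model the three smoothers of Definition \ref{def_three} estimate every observable with at most $4/3$ times the error of the filter.

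\section{MAIN RESULT: THE PRICE OF POSITIVITY}

\subsection{The exact error ratios}

The conditional problem depends on the past only through $\rh_\tau$, so we first take $\tau=0$ and $\rh_S=\rh$. Define
\begin{align*}
C_\lambda^+(\rh):=\sup\,\inf_{\sg}R^+(\sg),\qquad C_\lambda(\rh):=\sup\,\inf_{\sg}R(\sg).
\end{align*}
The suprema are over all models and all $t>0$. The infima are over all positive $\lambda$--Bayesian smoothers, which may be designed for the model and need not be unbiased.

\begin{thm}
\label{thm_main}
Let $\rh$ be a mixed state on $\mathbb C^d$ and let $0<\lambda\leq1$.
\begin{enumerate}
\item $C_1^+(\rh)=F_1(g)$, and the Petz--Fuchs smoother attains this value.
\item $C_\lambda(\rh)=F_\lambda(r)$, and $\sg^{\rm L}_\lambda$ attains this value. The value is unchanged if all real $\lambda$--Bayesian smoothers are admitted.
\item $\dfrac{4}{4-\lambda}-6\sqrt d\,p_{\min}^{1/4}\leq C_\lambda^+(\rh)\leq\dfrac{4}{4-\lambda}$.
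\end{enumerate}
Each lower bound is obtained as $t\to\infty$ from a single operator $\hat X$ and a single model with $\hat H=0$, $\hat L=\hat L^{\ast}$ and no unobserved channel. In 1) and 3), $\hat X$ is self-adjoint.
\end{thm}

By 1), harm is unavoidable for every mixed state except the maximally mixed one. Pure states are excluded because there the filter is itself Bayesian. By 2), under the first pre--inner product the whole price is already paid by asking for real estimates of observables, as one does in discarding the skew part. Positivity then costs nothing further.

The proof uses \eqref{eq_bayes} only for operators that are diagonal in one fixed eigenbasis of $\rh$. The lower bounds therefore cover the whole family of \cite{laverick}, even when $\rh$ is degenerate.

\begin{proof}
The upper bounds are in Proposition \ref{prop_upper}. We prove the lower bounds in five steps.

{\it Step 1: the model.}
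Take orthonormal eigenvectors $|0\rangle,|1\rangle$ of $\rh$ with eigenvalues $p_0=p_{\max}$ and $p_1=p_{\min}$. Put
\begin{align*}
n:=p_0+p_1,\quad\hat S:=|1\rangle\langle0|,\quad\hat W:=(\hat S+\hat S^{\ast})/\sqrt n .
\end{align*}
For a parameter $s$ we take $\hat H=0$ and $\hat L=\hat B$, where
\begin{align}
\hat B=\sqrt{1-s}\,\hat Z+\sqrt s\,\hat W
\label{eq_B}
\end{align}
and $\hat Z$ is a real diagonal centered operator with $\|\hat Z\|_\rho=1$, chosen as follows.

If $p_1>0$, we allow $0<s\leq1$ and set
\begin{align*}
\hat Z:=\big(p_1|0\rangle\langle0|-p_0|1\rangle\langle1|\big)/\sqrt{np_0p_1}.
\end{align*}

If $p_1=0$, we allow $0<s<1$. Let $\hat P$ project onto $\cos\phi\,|0\rangle+\sin\phi\,|1\rangle$, and set
\begin{align}
\hat B:=\frac{\hat P-q}{\sqrt{q(1-q)}},\qquad q:=p_0\cos^2\phi .
\label{eq_singular}
\end{align}
This operator is centered and has unit seminorm. Its off--diagonal part is $\sqrt s\,\hat W$ with $s=\sin^2\phi/(1-q)$. Since $p_0<1$, every $s\in(0,1)$ arises from some $\phi\in(0,\pi/2)$. The diagonal part of $\hat B$ defines $\hat Z$.

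In both cases, \eqref{eq_norms} shows that $\hat Z,\hat S,\hat S^{\ast}$ are orthogonal with squared seminorms $1,p_0,p_1$, and that $\|\hat W\|_\rho=\|\hat B\|_\rho=1$. Solving \eqref{eq_zakai} gives $\hat E=\exp(2\hat By_t-2\hat B^2t)$. Hence the record has the law of $2bt+w_t$, where $b$ is distributed as a measurement of $\hat B$ in $\rh$ and $w$ is an independent Brownian motion. The real variable $\beta:=\Q(\hat B)$ is the conditional mean of $b$. As $\mathbb E[b^2]=1$,
\begin{align}
1\geq\theta:=\|\beta\|^2\geq\frac{\mathbb E[by_t]^2}{\mathbb E[y_t^2]}=\frac{4t}{1+4t}.
\label{eq_theta}
\end{align}

We claim that
\begin{align}
\Q(\hat X)=\langle\hat B,\hat X\rangle\,\beta,\quad\forall\hat X\in\mathrm{span}\{\hat Z,\hat S,\hat S^{\ast}\}.
\label{eq_rank_one}
\end{align}
Indeed, $\hat N:=\hat X-\langle\hat B,\hat X\rangle\hat B$ satisfies $\Tr[\hat N\rh]=\Tr[\hat B\hat N\rh]=0$. If $p_1=0$, then $\hat E$ is a linear combination of $1$ and $\hat B$. If $p_1>0$, the same is true on the span of $|0\rangle$ and $|1\rangle$, which supports $\hat N\rh$. Thus $\Tr[\hat E\hat N\rh]=0$, which proves the claim.

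In particular $\Q(\hat Z)=\sqrt{1-s}\,\beta$. By \eqref{eq_bayes} and the Cauchy--Schwarz inequality, every real $\lambda$--Bayesian smoother satisfies
\begin{align}
(\beta,\sigma(\hat Z))\geq\lambda\sqrt{1-s}\;\theta .
\label{eq_Z}
\end{align}

{\it Step 2: an inequality.}
Given $a\in[0,1]$, take $c$ and $\delta$ from \eqref{eq_c_delta}, and put
\begin{align*}
\nu:=\frac{\delta}{2-c},\qquad h:=\frac{\nu(1-c)}{c}.
\end{align*}
Direct substitution gives $0\leq h<1/2$, $\nu+h\leq1$ and
\begin{align*}
ch=\delta-\nu,\qquad\nu^2+2\nu h=F_\lambda(a)-1 .
\end{align*}
Suppose that $z\in L^2(\mathrm P)$ and $\eta\geq0$ satisfy
\begin{align}
\re(\beta,z)\leq-\nu\theta+\eta .
\label{eq_hyp}
\end{align}
From $\|z+\nu\beta\|^2\geq0$ we then obtain
\begin{align}
\|z\|^2-2h\,\re(\beta,z)&\geq-2(\nu+h)\re(\beta,z)-\nu^2\theta\nonumber\\
&\geq\theta\,(F_\lambda(a)-1)-2\eta .
\label{eq_test}
\end{align}
By \eqref{eq_error}, the left side is $\err(\hat X,z)-\var(\hat X)$ for any centered $\hat X$ with $\Q(\hat X)=h\beta$. It remains to find such an $\hat X$ whose estimate must satisfy \eqref{eq_hyp}.

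{\it Step 3: proof of 2).}
Take $a=r$ and $s=1-\nu/\lambda$. Then $1/2\leq s\leq1$, and $s<1$ if $r=0$. Let
\begin{align*}
\hat X:=-\sqrt{1-s}\,\hat Z+\sqrt{s/n}\,(\hat S-\hat S^{\ast}).
\end{align*}
It is centered with $\var(\hat X)=1$. Using $\lambda=c+\delta$,
\begin{align*}
\langle\hat B,\hat X\rangle=\frac{2s}{1+r}-1=\frac{\lambda s-c}{c}=\frac{\delta-\nu}{c}=h .
\end{align*}
For a real smoother, $\sigma(\hat S-\hat S^{\ast})$ is purely imaginary. Therefore \eqref{eq_Z} gives $\re(\beta,\sigma(\hat X))\leq-\lambda(1-s)\theta=-\nu\theta$. By \eqref{eq_test},
\begin{align*}
R(\sg)\geq1+\theta\,(F_\lambda(r)-1).
\end{align*}
Letting $t\to\infty$ and using \eqref{eq_theta} proves 2).

{\it Step 4: proof of 3).}
For any $a\in[0,1]$, take $s=(1+h)/2$ and
\begin{align}
\hat X:=-\sqrt{1-s}\,\hat Z+\sqrt s\,\hat W .
\label{eq_witness}
\end{align}
This operator is self-adjoint and centered, with $\var(\hat X)=1$ and $\langle\hat B,\hat X\rangle=h$. Suppose that a positive $\lambda$--Bayesian smoother satisfies
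\begin{align}
\|\sigma(\hat W)\|\leq\lambda a\sqrt{s\theta}+\eta .
\label{eq_W}
\end{align}
Then \eqref{eq_Z} and the Cauchy--Schwarz inequality give
\begin{align*}
(\beta,\sigma(\hat X))\leq\big(\lambda as-\lambda(1-s)\big)\theta+\eta=(ch-\delta)\theta+\eta,
\end{align*}
which is \eqref{eq_hyp}. Hence
\begin{align}
R^+(\sg)\geq\err(\hat X,\sigma(\hat X))\geq1+\theta(F_\lambda(a)-1)-2\eta .
\label{eq_lower}
\end{align}

Apply \eqref{eq_bayes} to $|1\rangle\langle1|$, whose variance is at most $p_1$. With \eqref{eq_contraction}, this gives $\mathbb E[\sigma_{11}]\leq p_1+\sqrt{p_1}\leq2\sqrt{p_1}$. Positivity gives
\begin{align}
|\sigma(\hat W)|^2\leq\frac4n\,\sigma_{00}\sigma_{11}.
\label{eq_positivity}
\end{align}
Since $\sigma_{00}\leq1$ and $n\geq1/d$, we get $\|\sigma(\hat W)\|^2\leq8d\sqrt{p_1}$. Thus \eqref{eq_W} holds with $a=0$ and $\eta=3\sqrt d\,p_1^{1/4}$. Letting $t\to\infty$ in \eqref{eq_lower} proves 3). It also proves 1) when $p_1=0$.

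{\it Step 5: proof of 1) for $p_1>0$.}
Use Step 4 with $\lambda=1$ and $a=g=2\sqrt{p_0p_1}/n$. Bayes' rule fixes $\sigma_{ii}=p_iE_{ii}/\Tr[\hat E\rh]$. The matrix $\hat E$ is real, so $\Q(\hat W)=\sqrt n\,E_{01}/\Tr[\hat E\rh]$. With $D:=E_{00}E_{11}-E_{01}^2$, inequality \eqref{eq_positivity} becomes
\begin{align*}
|\sigma(\hat W)|^2\leq g^2\,\Q(\hat W)^2+\frac{4p_0p_1D}{n\,\Tr[\hat E\rh]^2}.
\end{align*}
We have $\Tr[\hat E\rh]\geq p_0E_{00}+p_1E_{11}\geq2\sqrt{p_0p_1D}$. Integrating against $\mathrm P$ and using \eqref{eq_rank_one} gives
\begin{align*}
\|\sigma(\hat W)\|^2\leq g^2s\theta+g\int\sqrt D\,d\mu .
\end{align*}
The two nonzero eigenvalues $b_\pm$ of $\hat B$ have product $-1/n\leq-1$, so $(b_+-b_-)^2\geq4$. Also $\sqrt D=\exp((b_++b_-)y_t-(b_+^2+b_-^2)t)$. Consequently
\begin{align*}
\int\sqrt D\,d\mu=e^{-(b_+-b_-)^2t/2}\leq e^{-2t}.
\end{align*}
Thus \eqref{eq_W} holds with $\eta=e^{-t}$, and \eqref{eq_lower} proves 1) as $t\to\infty$.
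\end{proof}

The physical meaning of a mean square difference of noncommuting operators is debated. The sharp constant does not depend on this issue, because it already occurs for an observable that commutes with the record.

\begin{cor}
Let $d=3$, $p_0=(2-\lambda)/(3-\lambda)$, $q=p_0/2$ and $\rh_S=\mathrm{diag}(p_0,0,1-p_0)$. Let $\hat P_\pm$ project onto $(|0\rangle\pm|1\rangle)/\sqrt2$. Take $\hat H=0$, $\hat L=(\hat P_+-q)/\sqrt{q(1-q)}$ and no unobserved channel. For $\tau=0$ and every $t>0$, every positive $\lambda$--Bayesian smoother satisfies
\begin{align*}
\frac{\err(\hat P_-,\sigma(\hat P_-))}{\var(\hat P_-)}\geq1+\frac{4t}{1+4t}\cdot\frac{\lambda}{4-\lambda}.
\end{align*}
\end{cor}

\begin{proof}
This is \eqref{eq_singular} with $\phi=\pi/4$. It has $s=(3-\lambda)/(4-\lambda)$, the value required in Step 4 for $a=0$. The operator \eqref{eq_witness} is $(q-\hat P_-)/\sqrt{q(1-q)}$. Apply \eqref{eq_lower} with $\eta=0$, and then \eqref{eq_theta}.
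\end{proof}

Here $\hat P_-$ commutes with $\hat U_t$, so the error can be checked by measuring $\hat P_-$ afterwards. For $\lambda=1$ and $t\to\infty$ the mechanism is easy to see. The prior probability of $\hat P_-=1$ is $1/4$. If the record shows $\hat P_+=1$, then $\hat P_-=1$ is impossible. However, Bayes' rule and positivity force $\sg=|0\rangle\langle0|$, which raises its estimated probability to $1/2$.

The next result shows that the Petz--Fuchs smoother, although optimal for $R^+$, is not optimal for $R$.

\begin{prop}
For faithful $\rh$, the supremum of $R(\sg^{\rm PF})$ over all models and all $t$ is $\frac14\big(1+\sqrt{5-4g}\big)^2$. As $r\to0$ it tends to $(3+\sqrt5)/2$.
\end{prop}

\begin{proof}
Put $k:=\sqrt{5-4g}$. The stated value is $1+(k+1-2g)/2$. Let $\hat X$ be centered with $\|\hat X\|_\rho=1$, and let $z:=\sigma^{\rm PF}(\hat X)$. We may assume $z\neq0$. Put $f:=z/\|z\|$, $\hat G:=\int f\hat E\,d\mu$, and
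\begin{align*}
\hat x:=\hat X\sqrt{\rh},\quad\hat u:=\sqrt{\rh}\,\hat G,\quad\hat v:=\hat G\sqrt{\rh}.
\end{align*}
Then $\|z\|=\Tr[\hat u^{\ast}\hat x]$ and $(f,\Q(\hat X))=\Tr[\hat v^{\ast}\hat x]$. Write $|\cdot|$ for the Hilbert--Schmidt norm, so that $|\hat x|=1$. By \eqref{eq_contraction}, $|\hat v|^2=(f,\Q(\hat G))\leq|\hat v|$, so $|\hat v|\leq1$. Replacing $f$ by $\bar f$ gives $|\hat u|\leq1$. Moreover,
\begin{align*}
\Tr[\hat u^{\ast}\hat v]=\sum_{i,j}\sqrt{p_ip_j}\,|G_{ij}|^2\geq\tfrac g2\big(|\hat u|^2+|\hat v|^2\big).
\end{align*}
By \eqref{eq_error}, $\err(\hat X,z)-1$ is the product of $\alpha:=\Tr[\hat u^{\ast}\hat x]$ and $\alpha':=\re\,\Tr[(\hat u-2\hat v)^{\ast}\hat x]$. Now
\begin{align*}
4k\alpha\alpha'&\leq(k\alpha+\alpha')^2\leq|(1+k)\hat u-2\hat v|^2\\
&\leq(1+k)(1+k-2g)|\hat u|^2+(4-2g(1+k))|\hat v|^2 .
\end{align*}
Both coefficients are nonnegative because $1\leq k\leq3-2g$. Their sum is $2k(k+1-2g)$, which proves the upper bound.

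For the converse, use Step 1 with $s=1$, and put $\hat W':=\rh^{1/2}\hat W\rh^{-1/2}$. Then $\|\hat W'\|_\rho=1$, $\langle\hat W,\hat W'\rangle=g$ and $\|\hat W'-2\hat W\|_\rho=k$. Let $\hat X$ be a unit vector in the real span of $\hat S$ and $\hat S^{\ast}$. By \eqref{eq_rank_one}, $z=\Q(\rh^{1/2}\hat X\rh^{-1/2})=\langle\hat W',\hat X\rangle\beta$, and so
\begin{align*}
\err(\hat X,z)-1=\theta\,\langle\hat W',\hat X\rangle\langle\hat W'-2\hat W,\hat X\rangle .
\end{align*}
The maximum over such $\hat X$ is $\theta(k+1-2g)/2$. Let $t\to\infty$.
\end{proof}

\subsection{Stationary models}

The examples above concern the initial time. The same loss can occur at all times, for a fixed observable, after averaging over the whole record.

\begin{thm}
\label{thm_stationary}
Let $0<\lambda\leq1$ and $\varepsilon>0$. There are a model on $\mathbb C^4$ with unobserved channels, a faithful stationary initial state, an observable $\hat X$ and a lag $\Delta$ with the following property. For all $\tau\geq0$ and $t\geq\tau+\Delta$, every positive $\lambda$--Bayesian smoother satisfies
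\begin{align*}
\frac{\mathbb P\big[(\hat X_\tau-\sigma(\hat X))^2\big]}{\mathbb P\big[(\hat X_\tau-\Tr[\rh_\tau\hat X])^2\big]}\geq\frac{4}{4-\lambda}-\varepsilon .
\end{align*}
\end{thm}

\begin{proof}
Let $\hat\varrho=\mathrm{diag}(p_0,p_1)$ be a faithful qubit state with small $p_1$. Take $\hat Z,\hat W,\hat B,\hat X$ from \eqref{eq_B} and \eqref{eq_witness} for this state, with $a=0$. Let $|v_\pm\rangle$ be the eigenvectors of $\hat B$, and put $q_\pm:=\langle v_\pm|\hat\varrho|v_\pm\rangle$. Add two levels $|u_\pm\rangle$ and extend all qubit operators by zero. Take $\hat H=0$,
\begin{align*}
\hat L=\kappa\big(|u_+\rangle\langle u_+|-|u_-\rangle\langle u_-|\big),
\end{align*}
and six unobserved channels: $|u_+\rangle\langle v_+|$, $|u_-\rangle\langle v_-|$ and $\sqrt{p_i}\,|i\rangle\langle u_\pm|$ for $i=0,1$. They satisfy $\sum_{k\geq1}\hat L_k^{\ast}\hat L_k=1$. The state
\begin{align*}
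\rh_S:=\tfrac12\hat\varrho+\tfrac12\sum_\pm q_\pm|u_\pm\rangle\langle u_\pm|
\end{align*}
is faithful and stationary.

Equation \eqref{eq_zakai} preserves the span of $\hat\varrho$ and the two projections $|u_\pm\rangle\langle u_\pm|$, so $\rh_\tau$ lies in this span. Hence $\hat Z$ and $|1\rangle\langle1|$ commute with $\rh_\tau$, and the filtered estimates of $\hat Z$ and $\hat W$ vanish. The error of the filter for $\hat X$ is $\Tr[\rh_S\hat X^2]=1/2$.

In the basis $v_\pm,u_\pm$, the diagonal entries in \eqref{eq_zakai} obey the closed equations
\begin{align*}
d\varsigma_{v_\pm}&=\big(q_\pm(\varsigma_{u_+}+\varsigma_{u_-})-\varsigma_{v_\pm}\big)dt,\\
d\varsigma_{u_\pm}&=(\varsigma_{v_\pm}-\varsigma_{u_\pm})dt\pm2\kappa\,\varsigma_{u_\pm}dy .
\end{align*}
These are the Zakai equations of a stationary Markov chain $\xi$ observed through $dy=2\kappa\chi(\xi)dt+dw$, where $\chi(v_\pm)=0$ and $\chi(u_\pm)=\pm1$. The chain jumps from $v_\pm$ to $u_\pm$ at rate $1$, and from either $u$--level to $v_\pm$ at rate $q_\pm$.

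It follows that $\hat E$ is diagonal in this basis. The proof of \eqref{eq_rank_one} therefore gives $\Q(\hat Z)=\sqrt{1-s}\,\beta$ and $\Q(\hat X)=h\beta$, with $\beta=\Q(\hat B)$. By \eqref{eq_rep}, $\beta$ is the classical conditional mean of $b(\xi_\tau)$ given the record, where $b(v_\pm)=b_\pm$ and $b(u_\pm)=0$.

From now on, norms and expectations include the average over the past record. Thus $\theta:=\|\beta\|^2\leq\mathbb E[b(\xi_\tau)^2]=1/2$. Averaging the square of \eqref{eq_bayes} shows that \eqref{eq_Z} still holds. Since $\langle1|\rh_\tau|1\rangle\leq p_1$ and $n=1$, the argument of Step 4 gives $\|\sigma(\hat W)\|^2\leq8\sqrt{p_1}$. So \eqref{eq_hyp} holds for $z=\sigma(\hat X)$ with $\eta=3p_1^{1/4}$. By \eqref{eq_test}, the ratio in the theorem is at least
\begin{align*}
1+2\theta\,\frac{\lambda}{4-\lambda}-12\,p_1^{1/4}.
\end{align*}

Fix $p_1$ so that $12p_1^{1/4}\leq\varepsilon/2$. It remains to make $\theta$ close to $1/2$ uniformly in $\tau$ and $t$. Keeping only the increments of the record on $[\tau,\tau+\Delta]$ cannot increase $\theta$, so by stationarity we may take $\tau=0$ and $t=\Delta$.

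The path $I_x:=\int_0^x\chi(\xi_{x'})dx'$, $x\geq0$, determines $\xi_0$ almost surely. Its initial slope tells whether $\xi_0$ is a $u$--level, and its first nonzero slope gives the sign. Hence $b(\xi_0)$ can be approximated in $L^2$, as closely as we wish, by a bounded continuous function of finitely many values $I_{x_1},\ldots,I_{x_N}$. Fix such a function and put $\Delta:=\max_jx_j$. The law of $\xi$ does not depend on $\kappa$, and $y_x/(2\kappa)=I_x+w_x/(2\kappa)$. By dominated convergence, the same function of the values $y_{x_j}/(2\kappa)$ is almost as good an approximation when $\kappa$ is large. The conditional mean is at least as good, so $1/2-\theta$ can be made arbitrarily small.
\end{proof}

\subsection{Smoothers without Bayes' rule}

Finally we remove \eqref{eq_bayes}. A positive smoother that does no harm may then be unable to report the result of a nondemolition measurement, even when $r$ is close to $1$.

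\begin{thm}
\label{thm_flat}
Let $d\geq2$ be a power of two and let $0<\epsilon<1$. Take $\hat H=0$, $\hat L=\sum_{j=1}^dj\,|j\rangle\langle j|$, no unobserved channel and $\tau=0$. There is an initial state with eigenvalues $(1\pm\epsilon)/d$ such that, for every $t$, every positive smoother satisfies $R^+(\sg)\geq1$ and
\begin{align*}
\mathbb E\Big[\max_j\langle j|\sg|j\rangle\Big]\leq\frac{4}{\epsilon^2}\left(\frac1{d-1}+\sqrt{2\,(R^+(\sg)-1)}\right).
\end{align*}
\end{thm}

In this model the record determines $j$ as $t\to\infty$, and Ohki's smoothers give $\max_j\Q(|j\rangle\langle j|)\to1$. For a positive smoother with $R^+=1$, the left side is $O(1/d)$ at fixed $\epsilon$, however long we observe.

\begin{proof}
We use the classical doubling construction of skew Hadamard matrices. Let $\hat C_1=0$ and
\begin{align*}
\hat C_{2d}=\begin{pmatrix}\hat C_d&\hat C_d+1\\ \hat C_d-1&-\hat C_d\end{pmatrix}.
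\end{align*}
By induction, $\hat C_d$ is real and antisymmetric, its off--diagonal entries are $\pm1$, and $\hat C_d^2=-(d-1)$. Thus $\hat J:=\mathrm i\hat C_d/\sqrt{d-1}$ is a self-adjoint unitary with $J_{jj}=0$ and $|J_{jk}|^2=1/(d-1)$ for $j\neq k$. Take $\rh:=(1+\epsilon\hat J)/d$, and put
\begin{gather*}
\zeta:=\frac{1-\epsilon^2/2}{d-1},\qquad|\psi_j\rangle:=\Big(\hat J-\frac\epsilon2\Big)|j\rangle,\\
\hat M_j:=|\psi_j\rangle\langle\psi_j|+\Big(\zeta+\frac{\epsilon^2}4\Big)|j\rangle\langle j| .
\end{gather*}
We have $d\,\rh|\psi_j\rangle=((1-\epsilon^2/2)\hat J+\epsilon/2)|j\rangle$. Therefore $d\,\langle k|\psi_j\rangle\langle\psi_j|\rh|k\rangle$ equals $-\epsilon^2/4$ if $k=j$, and $\zeta$ otherwise. It follows that
\begin{align*}
\langle k|\hat M_j\rh|k\rangle=\zeta/d=\zeta\langle k|\rh|k\rangle,\quad\forall j,k.
\end{align*}
Since $\hat E$ is diagonal, $\Q(\hat M_j)=\Tr[\rh\hat M_j]=\zeta$ for every record. By \eqref{eq_error},
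\begin{align*}
\err(\hat M_j,\sigma(\hat M_j))=\var(\hat M_j)+\|\sigma(\hat M_j)-\zeta\|^2 .
\end{align*}
The variance is nonzero because $\rh$ is faithful and $\hat M_j$ is not a scalar. Hence $R^+(\sg)\geq1$. As $\hat M_j\geq0$ and $\Tr[\hat M_j]=1+\epsilon^2/2+\zeta$,
\begin{align*}
\var(\hat M_j)\leq\zeta\,\Tr[\hat M_j]-\zeta^2\leq\frac1{d-1}.
\end{align*}
Summing over $j$ gives $\sum_j\|\sigma(\hat M_j)-\zeta\|^2\leq2(R^+(\sg)-1)$. On the other hand, positivity gives, for each $j$,
\begin{align*}
\frac{\epsilon^2}{4}\langle j|\sg|j\rangle\leq\sigma(\hat M_j)\leq\zeta+\Big(\sum_k|\sigma(\hat M_k)-\zeta|^2\Big)^{1/2}.
\end{align*}
Take the maximum over $j$, then the expectation, and apply Jensen's inequality.
\end{proof}

\section{CONCLUSIONS}

Positivity, Bayes' rule for commuting observables, and the guarantee of doing no worse than the filter cannot all hold for a quantum smoother. The least mean square smoothers of \cite{ohki} keep the last two. If the first two are kept, the best possible guarantee in finite dimensions is a factor $4/3$, and we have found its exact dependence on the filtered state. The Petz--Fuchs smoother is optimal for the symmetric pre--inner product, and the layer smoother for the other one. These are worst case statements over models and estimated operators. For faithful states and $\lambda<1$ we have only bounds on $C^+_\lambda(\rh)$, and its exact value remains to be determined.

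\end{document}
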